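# Step Size Thresholds for an Interior Proximal Method: Exact Values on Orthants and Parallelepipeds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the convergence conditions of Anh's interior proximal method can be relaxed for solvable, monotone, $L$-Lipschitz generalized variational inequalities on polyhedra. The known conditions require an entropy weight $\mu<1/5$ and force the step size $c$ to shrink as $\mu$ grows. We prove convergence for every $\mu>0$ whenever $cL$ is below the modulus of strong convexity of the proximal distance. With a constant step size, the gap function then decreases monotonically at the rate $O(1/k)$. Examples show that this bound on $cL$ is the exact threshold on the orthant, where it equals $1$, and on every parallelepiped; on the unit cube it equals $2+\mu$. On an arbitrary polyhedron it cannot be improved by more than the factor $1+\mu$.

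Key words: Variational inequalities, interior proximal method, extragradient method, step size, gap function.

AMS Mathematics Subject Classification: 65K10, 90C25, 90C33

## 1 Introduction

Let $A$ be a $p\times n$ matrix of rank $n$, with rows $a_1,\dots,a_p$ and least singular value $\sigma$. Consider the polyhedron
$$C:=\{x\in\mathbb R^n:\ Ax\le b\},$$
and assume that $\operatorname{int}C=\{x: Ax<b\}\ne\emptyset$. Throughout, $F:C\to\mathbb R^n$ is monotone and $L$-Lipschitz, and $\varphi:C\to\mathbb R$ is convex and lower semicontinuous. The generalized variational inequality asks for $x^*\in C$ such that
$$\langle F(x^*),x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0\quad\forall x\in C.\tag{VIP}$$

Anh [1, Algorithm 2.4] solves (VIP) by an extragradient method whose proximal term is a quadratic plus $\mu$ times a rescaled entropy. For step sizes $c_k\to c>0$, the convergence theorem [1, Theorem 2.7] assumes
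$$c_k\|\bar A^{-1}\|^2<1-3\mu-\epsilon,\qquad c_kL^2\|\bar A^{-1}\|^2<1-5\mu-\epsilon,\tag{1.1}$$
where $\epsilon>0$ and $\bar A$ is a nonsingular $n\times n$ submatrix of $A$. In particular, $\mu<1/5$ and $cL<\sqrt{(1-3\mu)(1-5\mu)}\,\sigma^2$.

Distances of this type were introduced by Auslender, Teboulle and Ben-Tiba [3, 4] and developed in [5, 12]. Related extragradient methods appear in [2, 11]. The usual analysis shows that each iteration reduces the distance to a solution, and for this the quadratic term must dominate the barrier. For Euclidean and Bregman distances it is classical that $cL$ may go up to the modulus of strong convexity (see [9, 10]). That argument uses a three-point identity which the distance of [1] does not satisfy.

In this paper we study the threshold $T$ on $cL$ below which the method converges for all solvable problems and all interior starting points. We prove that, for every $\mu>0$,
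$$\sigma^2\le\rho\le T\le(1+\mu)\sigma^2,$$
where $\rho$ is the modulus of strong convexity of the distance. We also show that $T=\rho$ in two basic cases:

- On $\mathbb R^n_+$ we have $T=1$. If $n\ge2$ and $cL=1$, the iterates can converge to a non-solution from an open set of starting points.
- On a parallelepiped $\{x: b'\le Bx\le b''\}$ we have $T=(2+\mu)\sigma_{\min}(B)^2$.

So neither the restriction on $\mu$ nor the submatrix in (1.1) is needed, and on parallelepipeds the admissible steps grow with $\mu$. For a general polyhedron we do not determine $T$ exactly.

The main new tool is Lemma 2.4, a strong convexity inequality which compares the distance at two different centres. It implies that the gap function of [1] decreases along the iterates when the step size is constant. The idea of applying monotonicity to consecutive iterates comes from the last-iterate analysis of the Euclidean extragradient method in [6, 8].

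Section 2 contains the inequalities for the distance. Section 3 proves convergence, and Section 4 gives the examples and the exact thresholds.

## 2 Preliminaries on the entropy-quadratic distance

Fix $\mu>0$. Put $l_i(x):=b_i-\langle a_i,x\rangle$, $\|d\|_A:=\|Ad\|$, and $K(s,t):=s\log(s/t)-s+t$ for $s\ge0$, $t>0$. For $x\in\operatorname{int}C$ and $y\in C$, the distance of [1] is
$$D(y,x):=\frac12\|y-x\|_A^2+\mu\sum_{i=1}^p l_i(x)K\big(l_i(y),l_i(x)\big).$$
At $y\in\operatorname{int}C$, its gradient and its Hessian $H(y,x)$ in the first variable are
$$\nabla_1D(y,x)=-\sum_i\Big(l_i(y)-l_i(x)+\mu l_i(x)\log\frac{l_i(y)}{l_i(x)}\Big)a_i,\qquad H(y,x)=\sum_i\Big(1+\mu\frac{l_i(x)}{l_i(y)}\Big)a_ia_i^T.$$

**Definition 2.1** *For $d\in\mathbb R^n$ let $q(d):=\inf\{\langle H(y,x)d,d\rangle:\ x,y\in\operatorname{int}C\}$. The modulus of strong convexity of $D$ is $\rho:=\inf_{\|d\|=1}q(d)$.*

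**Remark 2.2** We have $\|d\|_A^2\le q(d)\le(1+\mu)\|d\|_A^2$, the upper bound coming from $y=x$. Hence $\sigma^2\le\rho\le(1+\mu)\sigma^2$. By Taylor's formula,
$$D(v,x)\ge D(y,x)+\langle\nabla_1D(y,x),v-y\rangle+\tfrac12q(v-y)\quad\forall x,y,v\in\operatorname{int}C.\tag{2.1}$$

We shall use the classical bounds for the logarithmic mean:
$$\sqrt{st}<\frac{s-t}{\log s-\log t}<\frac{s+t}2\qquad(s,t>0,\ s\ne t).\tag{2.2}$$
For $t=1$, the next lemma reduces to the elementary bound used in a standard proof of Pinsker's inequality.

**Lemma 2.3** *For all $s,t>0$,*
$$K(s,1)+t(s+t-1)\log t+t-t^2\ \ge\ \frac{3t(s+t-2)^2}{2(s+t+1)}.\tag{2.3}$$

**Proof.** Write $r=s+t$. We must show that
$$f(s,t):=\frac{K(s,1)}t+(r-1)\log t+1-t-\frac{3(r-2)^2}{2(r+1)}\ge0.$$
Define
$$\chi(s):=\Big(\int_0^1\frac{(1-u)\,du}{(1+u(s-1))^2}\Big)^{-1}.$$
Taylor's formula gives $\chi(s)K(1,s)=(s-1)^2$. Thus $\chi$ is a smooth bijection of $(0,\infty)$ onto itself, with $\chi'>0$ and $\chi(1)=2$. The identity $K(s,1)+sK(1,s)=(s-1)^2$ shows that $\chi(s)>s$. Differentiation gives
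$$\partial_sf=\frac{\log s}t+\log t-\frac{3(r-2)(r+4)}{2(r+1)^2},$$
$$\partial_sf-\partial_tf=\frac{K(s,1)-tK(1,s)}{t^2}=\frac{K(1,s)\,(\chi(s)-r)}{t^2}.$$
On each segment $s+t=r$, the function $f$ is therefore least at the point where $\chi(s)=r$. So it is enough to consider the curve $t=\chi(s)-s$. On this curve $\partial_sf=\partial_tf$, and hence
$$\frac d{ds}f\big(s,\chi(s)-s\big)=\chi'(s)\,\partial_sf.$$

Take a point of the curve with $s\neq1$. The equation $rK(1,s)=(s-1)^2$ reads
$$\log s=\frac{(s-1)(t+1)}r.\tag{2.4}$$
By (2.2) this implies $(s+1)(t+1)>2r$, that is, $(s-1)(t-1)>0$. Hence $s-1$, $t-1$ and $r-2$ have the same sign. Substituting (2.4) into $\partial_sf$, we obtain
$$\partial_sf=\Big(\log t-\frac{2(t-1)}{t+1}\Big)+\frac{(s-1)(t-1)^2}{rt(t+1)}+\frac{(r-2)^3}{2r(r+1)^2}.$$
Indeed, the second term equals $\frac{(s-1)(t+1)}{rt}+\frac{2(t-1)}{t+1}-\frac{2(r-2)}r$, and the third equals $\frac{2(r-2)}r-\frac{3(r-2)(r+4)}{2(r+1)^2}$.

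All three terms have the sign of $s-1$, the first one by (2.2). The minimum of $f$ along the curve is therefore $f(1,1)=0$. □

**Lemma 2.4** *Let $x,z,v\in\operatorname{int}C$ and $d:=v-2z+x$. Then*
$$D(v,z)\ge D(z,x)+\langle\nabla_1D(z,x),d\rangle+\tfrac12q(d).$$

**Proof.** Consider $D(v,z)-D(z,x)-\langle\nabla_1D(z,x),d\rangle$. Since $v-z=(z-x)+d$, its quadratic part equals $\frac12\|d\|_A^2$. Its $i$th entropy part equals $\mu l_i(z)^2$ times the left side of (2.3), with $s=l_i(v)/l_i(z)$ and $t=l_i(x)/l_i(z)$. By Lemma 2.3 this part is at least
$$\frac\mu2\,\frac{l_i(x)}{l_i(w)}\langle a_i,d\rangle^2,\qquad w:=\frac{x+z+v}3\in\operatorname{int}C.$$
The total is thus at least $\frac12\langle H(w,x)d,d\rangle\ge\frac12q(d)$. □

Although $\nabla_1D$ is unbounded near the boundary of $C$, it satisfies a one-sided estimate.

**Lemma 2.5** *For $s,t>0$ and $u\ge0$,*
$$s(u-t)\log\frac ts\le\min\Big\{|t-s||u-t|+|t-s|^{3/2}|u-t|^{1/2},\ 2(s-u)^2\Big\}.\tag{2.5}$$
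*Consequently, for $x,y\in\operatorname{int}C$ and $v\in C$,*
$$\langle\nabla_1D(y,x),v-y\rangle\le(1+\mu)\|y-x\|_A\|v-y\|_A+\mu\|y-x\|_A^{3/2}\|v-y\|_A^{1/2}.\tag{2.6}$$

**Proof.** The left side of (2.5) is positive only when $t$ lies strictly between $s$ and $u$. In that case the first bound implies the second.

If $s<t<u$, use $s\log(t/s)\le t-s$. If $u<t<s$, then (2.2) bounds the left side by $(s-t)(t-u)\sqrt{s/t}$, and
$$\sqrt{s/t}\le1+\sqrt{(s-t)/t}\le1+\sqrt{(s-t)/(t-u)}.$$
This proves (2.5). Summing over the constraints and applying Hölder's inequality gives (2.6). □

The last lemma replaces the three-point identity. It holds for every $\mu$, at the price of a term with second differences.

**Lemma 2.6** *Let $x^0,\dots,x^N\in\operatorname{int}C$, $x^{-1}:=x^0$, $v\in C$ and $m:=\lceil8\mu\rceil$. Then*
$$\begin{aligned}\sum_{k=0}^{N-1}\langle\nabla_1D(x^{k+1},x^k),x^{k+1}-v\rangle\ \ge\ &\frac{1+\mu}2\big(\|x^N-v\|_A^2-\|x^0-v\|_A^2\big)+\frac38\sum_{k=0}^{N-1}\|x^{k+1}-x^k\|_A^2\\&-\mu m^3\sum_{k=0}^{N-1}\|x^{k+1}-2x^k+x^{k-1}\|_A^2.\end{aligned}$$

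**Proof.** Fix $i$. Put $u=l_i(v)$, $s_k=l_i(x^k)$ and $\delta_k=s_{k+1}-s_k$, with $s_k=s_0$ for $k<0$. Since $u\ge0$ and $s_k\log(s_{k+1}/s_k)\le\delta_k$,
$$\Big(\delta_k+\mu s_k\log\frac{s_{k+1}}{s_k}\Big)(s_{k+1}-u)\ge\frac{1+\mu}2\big((s_{k+1}-u)^2-(s_k-u)^2\big)+\frac{\delta_k^2}2-\mu\psi_k,\tag{2.7}$$
where $\psi_k:=\frac12(s_{k+1}^2-s_k^2)-s_ks_{k+1}\log(s_{k+1}/s_k)$.

Let $r_k:=\sum_{j=0}^{m-1}|\delta_{k-j}-\delta_{k-j-1}|$. Because $s_{k-m}>0$,
$$s_k\ge\sum_{j=1}^m\delta_{k-j}\ge m(\delta_k-r_k),$$
so $\delta_k\le s_k/m+r_k$. If $\delta_k\le0$, then (2.2) gives $\psi_k\le0$. If $\delta_k>0$, it gives
$$\psi_k\le\frac{\delta_k^3}{2(s_k+s_{k+1})}\le\frac{\delta_k^2}{2m}+\frac{\delta_kr_k}2\le\frac{\delta_k^2}m+mr_k^2.$$
By the Cauchy–Schwarz inequality, $\sum_{k<N}r_k^2\le m^2\sum_{k<N}(\delta_k-\delta_{k-1})^2$. Now sum (2.7) over $k$ and $i$, and use $\mu/m\le1/8$. □

## 3 The interior proximal method with large steps

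We restate Algorithm 2.4 of [1].

**Algorithm 3.1** Step 0. *Choose $x^0\in\operatorname{int}C$ and positive numbers $c_k\to c>0$. Put $k:=0$.*

Step 1. *Compute* $y^k:=\operatorname{argmin}\{c_k\langle F(x^k),v\rangle+c_k\varphi(v)+D(v,x^k):\ v\in C\}$.

Step 2. *Compute* $x^{k+1}:=\operatorname{argmin}\{c_k\langle F(y^k),v\rangle+c_k\varphi(v)+D(v,x^k):\ v\in C\}$.

Step 3. *Increase $k$ by one and go to Step 1.*

Both objectives are lower semicontinuous and strongly convex. At a boundary point, their slope in the direction of $x^k$ is $-\infty$. Hence the minimizers exist, are unique and lie in $\operatorname{int}C$. For all $v\in C$ they satisfy
$$\langle c_kF(x^k)+\nabla_1D(y^k,x^k),v-y^k\rangle+c_k\varphi(v)-c_k\varphi(y^k)\ge0,\tag{3.1}$$
$$\langle c_kF(y^k)+\nabla_1D(x^{k+1},x^k),v-x^{k+1}\rangle+c_k\varphi(v)-c_k\varphi(x^{k+1})\ge0.\tag{3.2}$$
If $y^k=x^k$, then $x^k$ solves (VIP) and the sequence stays there. For this reason we omit the stopping test.

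Let $P(x,v):=\langle F(x),x-v\rangle+\varphi(x)-\varphi(v)$, and put
$$g_k:=\max_{v\in C}\{c_kP(x^k,v)-D(v,x^k)\}=c_kP(x^k,y^k)-D(y^k,x^k).$$
Up to its sign and the parameter $c_k$, this is the gap function (2.6) of [1], evaluated at $x^k$. By (3.1) and (2.1),
$$g_k\ge c_kP(x^k,v)-D(v,x^k)+\tfrac12q(v-y^k)\quad\forall v\in\operatorname{int}C.\tag{3.3}$$
Taking $v=x^k$ gives
$$g_k\ge\tfrac12\|y^k-x^k\|_A^2.\tag{3.4}$$

We also set
$$\beta_k:=\|x^{k+1}-x^k\|_A,\qquad \epsilon_k:=2(1+\mu)\Big|\frac{c_k}{c_{k+1}}-1\Big|,$$
$$\Delta_k:=\|x^{k+1}-y^k\|_A^2+\|y^{k+1}-2x^{k+1}+x^k\|_A^2.$$
In the next two lemmas we assume that $c_kL\le\theta\rho$ for all $k$, where $\theta<1$. The letter $M$ denotes constants that depend only on $\mu$ and $\theta$ and may change from line to line. By Remark 2.2,
$$c_kL\|d\|\|d'\|\le(1+\mu)\|d\|_A\|d'\|_A\quad\forall d,d'\in\mathbb R^n.\tag{3.5}$$

**Lemma 3.2** *For every $k\ge0$,*
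$$(1-\epsilon_k)g_{k+1}\le g_k-\frac{1-\theta}2\Delta_k,\tag{3.6}$$
$$(1-\epsilon_k)g_{k+1}\le M(\beta_k^2+\Delta_k).\tag{3.7}$$

**Proof.** Write $x,y,z,w$ for $x^k,y^k,x^{k+1},y^{k+1}$. Put $d=w-2z+x$ and $g'=c_kP(z,w)-D(w,z)$.

From $tK(s,t)\le(s-t)^2$ and (3.4) we get $D(w,z)\le(1+2\mu)g_{k+1}$. Therefore
$$g'=g_{k+1}+\Big(\frac{c_k}{c_{k+1}}-1\Big)\big(g_{k+1}+D(w,z)\big)\ge(1-\epsilon_k)g_{k+1},$$
and it suffices to bound $g'$ from above.

Add the inequalities (3.2) for $v=x$ and $v=w$. Since $\langle F(x),x-z\rangle\ge\langle F(z),x-z\rangle$ by monotonicity, we obtain
$$c_kP(x,z)-c_kP(z,w)\ge c_k\langle F(z)-F(y),d\rangle-\langle\nabla_1D(z,x),d\rangle.$$
Combining this with (3.3) for $v=z$, and then applying Lemma 2.4, we get
$$\begin{aligned}g_k-g'&\ge\tfrac12q(z-y)+c_k\langle F(z)-F(y),d\rangle+D(w,z)-D(z,x)-\langle\nabla_1D(z,x),d\rangle\\&\ge\tfrac12q(z-y)+\tfrac12q(d)-\theta\rho\|z-y\|\|d\|\\&\ge\frac{1-\theta}2\big(q(z-y)+q(d)\big)\ \ge\ \frac{1-\theta}2\Delta_k.\end{aligned}$$
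This proves (3.6).

Next, (3.2) for $v=w$ gives
$$g'\le c_kP(z,w)\le c_k\langle F(y)-F(z),w-z\rangle+\langle\nabla_1D(z,x),w-z\rangle.$$
Since $\|w-z\|_A\le\beta_k+\sqrt{\Delta_k}$, inequality (3.7) follows from (3.5) and (2.6). □

**Lemma 3.3** *For every solution $x^*$ of (VIP) and every $N\ge1$,*
$$\frac{1+\mu}2\|x^N-x^*\|_A^2+\frac14\sum_{k=0}^{N-1}\beta_k^2\le\frac{1+\mu}2\|x^0-x^*\|_A^2+M\Big(g_0+\sum_{k=0}^{N-1}\Delta_k\Big).\tag{3.8}$$

**Proof.** By monotonicity, $c_kP(y^k,x^*)\ge0$. Adding (3.1) for $v=x^{k+1}$ and (3.2) for $v=x^*$ to this inequality, we obtain
$$\langle\nabla_1D(x^{k+1},x^k),x^{k+1}-x^*\rangle\le\langle\nabla_1D(y^k,x^k)+c_kF(x^k)-c_kF(y^k),\,x^{k+1}-y^k\rangle.$$
By (2.6), (3.5) and Young's inequality, the right side is at most
$$\tfrac1{16}\|y^k-x^k\|_A^2+M\|x^{k+1}-y^k\|_A^2\le\tfrac18\beta_k^2+M\Delta_k.$$
Sum over $k$ and apply Lemma 2.6. It remains to bound the second differences. For $k\ge1$,
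$$x^{k+1}-2x^k+x^{k-1}=(x^{k+1}-y^k)+(y^k-2x^k+x^{k-1}),$$
so the squared $A$-norm of this vector is at most $2\Delta_k+2\Delta_{k-1}$. For $k=0$, (3.4) gives $\|x^1-x^0\|_A^2\le2\Delta_0+4g_0$. □

We can now prove convergence for an arbitrary entropy weight.

**Theorem 3.4** *Let $\mu>0$, and suppose that (VIP) has a solution $x^*$.*

*(a) If $cL<\rho$, then the sequence $\{x^k\}$ generated by Algorithm 3.1 converges to a solution of (VIP). In particular, this holds if $cL<\sigma^2$.*

*(b) If $c_k=c$ for all $k$ and $cL\le\theta\rho$ with $\theta<1$, then $\{g_k\}$ is nonincreasing and*
$$\frac12\|y^k-x^k\|_A^2\le g_k\le\frac{M\|x^0-x^*\|_A^2}k\quad\forall k\ge1,$$
*where $M$ depends only on $\mu$ and $\theta$.*

**Proof.** (a) Fix $\theta\in(cL/\rho,1)$ and $\epsilon\in(0,\frac12]$. Every tail of the sequence is itself generated by the algorithm. We may therefore assume that $c_kL\le\theta\rho$ and $\epsilon_k\le\epsilon$ for all $k$.

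Let $S_N=\sum_{k=1}^Ng_k$. Summing (3.6) gives
$$\frac{1-\theta}2\sum_{k=0}^{N-1}\Delta_k\le g_0+\epsilon S_N.\tag{3.9}$$
From (3.7), (3.8) and (3.9) we obtain
$$S_N\le M_0\big(\|x^0-x^*\|_A^2+g_0+\epsilon S_N\big),\tag{3.10}$$
where $M_0$ depends only on $\mu$ and $\theta$. Take $\epsilon\le1/(2M_0)$. Then $\sum g_k<\infty$, and (3.9) gives $\sum\Delta_k<\infty$. By (3.8) the sequence $\{x^k\}$ is bounded, and by (3.4) we have $y^k-x^k\to0$.

Let $\bar x$ be a cluster point of $\{x^k\}$. For fixed $v\in C$, (2.6) shows that
$$\limsup_{k\to\infty}\,\langle\nabla_1D(y^k,x^k),v-y^k\rangle\le0.$$
Pass to the limit in (3.1) along a subsequence converging to $\bar x$. Since $F$ is continuous and $\varphi$ is lower semicontinuous, $\bar x$ solves (VIP).

Now apply (3.8), with $x^*=\bar x$, to the tail starting at $x^j$:
$$\sup_{N>j}\|x^N-\bar x\|_A^2\le\|x^j-\bar x\|_A^2+M\Big(g_j+\sum_{k\ge j}\Delta_k\Big).$$
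The right side tends to zero along the subsequence. Hence $x^k\to\bar x$.

(b) Here $\epsilon_k=0$, so $\{g_k\}$ is nonincreasing by (3.6). Applying (3.10) with $\epsilon=0$ to the tail starting at $x^1$, we get
$$kg_k\le\sum_{j\ge1}g_j\le M\big(\|x^1-x^*\|_A^2+g_1\big).\tag{3.11}$$

To estimate the right side, let $x\in\operatorname{int}C$ and $u\in C$, and let $w$ minimize $c\langle F(u),\cdot\rangle+c\varphi+D(\cdot,x)$. The optimality condition of $w$, together with (VIP) and (3.5), gives
$$\langle\nabla_1D(w,x),w-x^*\rangle\le(1+\mu)\|u-x^*\|_A\|w-x^*\|_A.$$
By the second bound in (2.5), the left side is at least
$$\|w-x^*\|_A^2-\|x-x^*\|_A\|w-x^*\|_A-2\mu\|x-x^*\|_A^2.$$
Therefore $\|w-x^*\|_A\le M(\|x-x^*\|_A+\|u-x^*\|_A)$.

Applied three times, this shows that $y^0$, $x^1$ and $y^1$ lie within $A$-distance $M\|x^0-x^*\|_A$ of $x^*$. Then (3.7) gives $g_1\le M\|x^0-x^*\|_A^2$, and (3.11) completes the proof. □

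## 4 Examples and exact thresholds

In this section the step size is a constant $c$. Let $T=T(A,b,\mu)$ be the supremum of the numbers $t$ with the following property: whenever $cL<t$, Algorithm 3.1 converges to a solution for every solvable problem (VIP) on $C$ and every $x^0\in\operatorname{int}C$. Put
$$\tau:=\inf\Big\{\frac{\langle\nabla_1D(y,x),y-x\rangle}{\|y-x\|^2}:\ x,y\in\operatorname{int}C,\ x\ne y\Big\}.$$
Our first example adapts the familiar stall of the Euclidean extragradient method at $F(x)=x$, $c=1$.

**Proposition 4.1** *For every polyhedron $C$ as above and every $\mu>0$,*
$$\sigma^2\le\rho\le T\le\tau\le(1+\mu)\sigma^2.$$
*If $cL>\tau$, there is a solvable problem, with $F$ affine and strongly monotone and $\varphi$ piecewise linear, on which the iterates stay forever at a non-solution.*

**Proof.** Theorem 3.4 gives $T\ge\rho$. Letting $y\to x$ along a least singular direction of $A$ gives $\tau\le(1+\mu)\sigma^2$.

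Suppose $cL>\tau$. Choose $x\ne y$ whose quotient $\lambda$ in the definition of $\tau$ is less than $cL$. Then $\lambda>0$ and
$$\nabla_1D(y,x)=\lambda(y-x)+h,\qquad\langle h,y-x\rangle=0.$$
Define
$$F(v):=\frac\lambda c(v-y),\qquad\varphi(v):=\frac1c|\langle h,v-y\rangle|.$$
The only solution of (VIP) is $y$.

Start at $x^0=x$. Since $cF(x)+\nabla_1D(y,x)=h\in-c\,\partial\varphi(y)$, Step 1 returns $y$. As $F(y)=0$, Step 2 minimizes $c\varphi+D(\cdot,x)$. This function is nonnegative and vanishes at $x$. Hence $x^k=x$ for all $k$, and $T\le\tau$. □

The bounds $\rho$ and $\tau$ coincide in cases (a) and (c) below.

**Theorem 4.2** *Let $\mu>0$.*

*(a) Suppose that some unit vector $d$ satisfies $\|Ad\|=\sigma$ and $Ad\le0$. Then $T=\rho=\sigma^2$. In particular, $T=1$ on $\mathbb R^n_+$, where $A=-I$.*

*(b) For every $A$ there is a vector $b$ such that $T\le(1+\mu/2)\sigma^2$.*

*(c) Let $C=\{x:\ b'\le Bx\le b''\}$, so that the rows of $A$ are those of $B$ and $-B$. Then*
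$$T\ge\rho\ge(2+\mu)\sigma_{\min}(B)^2.$$
*If $B$ is square, both inequalities are equalities for all $b'<b''$. For any other $B$ of rank $n$, they are equalities for suitable $b',b''$.*

**Proof.** Let $d$ be a unit vector with $\|Ad\|=\sigma$. For $y=x+td$ with $t>0$, the quotient defining $\tau$ equals
$$\sigma^2-\frac\mu t\sum_i\langle a_i,d\rangle\,l_i(x)\log\Big(1-\frac{t\langle a_i,d\rangle}{l_i(x)}\Big).\tag{4.1}$$

(a) Every $t>0$ is allowed, and (4.1) tends to $\sigma^2$ as $t\to\infty$. Now apply Proposition 4.1.

(b) Replacing $d$ by $-d$ if necessary, we may assume that the positive part of $Ad$ satisfies $\|(Ad)_+\|^2\le\sigma^2/2$. Suppose that some $v\in C$ satisfies
$$l_i(v)=0\ \text{ if }\langle a_i,d\rangle<0,\qquad l_i(v)>0\ \text{ if }\langle a_i,d\rangle>0.\tag{4.2}$$
Then $x+td$ is interior for small $t>0$ and interior $x$ near $v$. Letting first $x\to v$ and then $t\to0$ in (4.1), we get
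$$\tau\le\sigma^2+\mu\|(Ad)_+\|^2\le(1+\mu/2)\sigma^2.\tag{4.3}$$
Choose $b_i=0$ when $\langle a_i,d\rangle<0$, and $b_i=1$ otherwise. Then $td\in\operatorname{int}C$ for small $t>0$, and $v=0$ satisfies (4.2).

(c) Here $\sigma^2=2\sigma_{\min}(B)^2$. The slacks $l_i,l_j$ of two opposite constraints have a constant sum $w$. For interior $x,y$ this gives
$$\frac{l_i(x)}{l_i(y)}+\frac{l_j(x)}{l_j(y)}\ge\frac{l_i(x)+l_j(x)}w=1.$$
Hence $H(y,x)\succeq(2+\mu)B^TB$, which proves the lower bound.

If $B$ is square, let $v$ be the vertex with $(Bv)_i=b_i'$ when $(Bd)_i\ge0$, and $(Bv)_i=b_i''$ otherwise. It satisfies (4.2), so (4.3) gives equality. The last assertion follows from (b). □

On the orthant the infimum $\tau=1$ is not attained, so Proposition 4.1 does not cover $cL=1$. At this value the method can fail in another way: the boundary attracts the iterates.

**Theorem 4.3** *Let $C=\mathbb R^n_+$ with $A=-I$, $n\ge2$ and $\mu>0$. Algorithm 3.1 with constant step size $c$ converges to a solution, for every solvable problem and every interior starting point, if and only if $cL<1$. If $cL\ge1$, there is a strongly monotone problem on which the iterates converge to a non-solution from an open set of starting points.*

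**Proof.** Sufficiency is Theorem 3.4. For the example we may take $c=L=1$, since dividing $F$ and $\varphi$ by $c$ then covers every case $cL\ge1$. We may also take $n=2$, since further coordinates with $F_i(x)=x_i$ evolve independently.

Let $e_1=(1,0)$ and
$$F(x):=x,\qquad\varphi(x):=\|x-Re_1\|,$$
where $R>3$ will be fixed below. The unique solution is $e_1$.

Let $x=x^k\in(0,1)^2$, $y=y^k$ and $z=x^{k+1}$. For some $w\in\partial\varphi(y)$ and $w'\in\partial\varphi(z)$,
$$y_i+\mu x_i\log\frac{y_i}{x_i}=-w_i,\qquad z_i-x_i+y_i+\mu x_i\log\frac{z_i}{x_i}=-w_i'\qquad(i=1,2).\tag{4.4}$$
Since $\|w\|,\|w'\|\le1$, we have $y_i\le1$ and $z_i\le2$. On $(0,2]^2$ the function $\varphi$ is differentiable, with $|\varphi-R|\le3$ and
$$\nabla\varphi(v)=\Big(-\sqrt{1-v_2^2/\varphi(v)^2},\ v_2/\varphi(v)\Big).$$

Put $\eta=y_2/x_2$, $\zeta=z_2/x_2$ and $\omega(t)=t+\mu\log t$. The function $\omega$ is an increasing homeomorphism of $(0,\infty)$ onto $\mathbb R$, with $\omega(1)=1$. For $i=2$, (4.4) reads
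$$\omega(\eta)=-\frac\eta{\varphi(y)},\qquad\omega(\zeta)=1-\eta-\frac\zeta{\varphi(z)}.$$
Hence $\eta,\zeta<1$. As $R\to\infty$, they converge uniformly in $x$ to
$$\eta_0=\omega^{-1}(0),\qquad\zeta_0=\omega^{-1}(1-\eta_0),\qquad\text{where }0<\eta_0<\zeta_0<1.$$
We can therefore fix $R$, and then $\kappa>0$, so that for all $x\in(0,1)^2$,
$$\kappa\le\zeta\le1-\kappa,\qquad\frac{\zeta^2}{\varphi(z)^2}-\frac{\eta^2}{\varphi(y)^2}\ge2\kappa.$$

Subtracting the two equations (4.4) for $i=1$, we obtain
$$z_1-x_1+\mu x_1\log\frac{z_1}{y_1}=\sqrt{1-\frac{z_2^2}{\varphi(z)^2}}-\sqrt{1-\frac{y_2^2}{\varphi(y)^2}}\le-\kappa x_2^2.$$
Since $z_1>0$ and $y_1\le1$, this gives $\mu\log z_1\le1-\kappa x_2^2/x_1$.

Let $U:=\{x:\ 0<x_1<x_2^3,\ 0<x_2<\epsilon\}$. If $\epsilon\in(0,1)$ is small enough, then for every $x\in U$,
$$z_1\le\exp\Big(\frac{1-\kappa/x_2}\mu\Big)<\kappa^3x_2^3\le z_2^3,\qquad z_2\le(1-\kappa)x_2.$$
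Thus $U$ is invariant, and $x^k\to0\ne e_1$ for every $x^0\in U$. □

**Remark 4.4** The order $1/k$ in Theorem 3.4(b) cannot be improved either, as the standard rotation example shows (compare [7]). On $\mathbb R^2_+$ take $\varphi=0$, $x^*=(1,1)$ and $cF(x)=(1+\mu)\lambda J(x-x^*)$, where $J$ is a quarter turn. Linearizing Steps 1 and 2 at $x^*$ gives
$$\lim_{x^0\to x^*}\frac{\|y^k-x^k\|^2}{\|x^0-x^*\|^2}=\lambda^2(1-\lambda^2+\lambda^4)^k.$$
For $\lambda^2=1/(k+1)$ this limit is at least $1/(e(k+1))$, and $F$ is $L$-Lipschitz once $k$ is large.

Table 1 compares (1.1) with Theorem 4.2 for $L=1$. On both the orthant and the cube, $\|\bar A^{-1}\|=1$.

| $\mu$ | Allowed by (1.1) | Exact on $\mathbb R^n_+$ | Exact on $[0,1]^n$ |
|---|---|---|---|
| 0.01 | 0.95 | 1 | 2.01 |
| 0.1 | 0.5 | 1 | 2.1 |
| 0.2 | none | 1 | 2.2 |
| 1 | none | 1 | 3 |
| 10 | none | 1 | 12 |

Table 1. Supremum of the admissible constant step sizes.

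The computations in [1, Section 4] use $\mu=c=0.01$ on the orthant. For these parameters, (1.1) requires $L<\sqrt{95}$, whereas the exact condition of Theorem 4.3 is $L<100$.
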